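# Optimally Isotropic Potts Partitioning with Four Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for the Potts model use one variable for each direction of the neighborhood system, which makes isotropy expensive. We ask how accurately two directions can represent the Euclidean model if the weights may depend on the position. Consider square images with unit pixels, any number of channels, a range of diameter at most one, and a large jump penalty $\gamma$. We give explicit periodic weights between $1/6$ and $2$ for the four-connected neighborhood which reproduce the minimal Euclidean Potts energy with relative error $O(\sqrt{\log\gamma}/\gamma)$. In terms of a mesh size $h$, this is $O(h\sqrt{\log(1/h)})$. We prove that no four-neighbor weights confined between two fixed positive constants have a better worst-case order. If the period is a prescribed power of two $T\ge4$, the optimal error in this class is of order $T^{-2}+\sqrt{\log\gamma}/\gamma$.

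**Key words.** Potts model, piecewise constant Mumford–Shah model, vector-valued images, isotropic discretization, periodic weights, irregularities of distribution

**AMS subject classifications.** 94A08, 68U10, 49Q20, 65K10, 11K38

## 1. Introduction.

Dividing an image into regions of nearly uniform color is a first step in many tasks of image analysis. The Potts or piecewise constant Mumford–Shah model [14] selects the regions by balancing the length of their boundaries against the deviation from the data. For $\Omega=(0,n)^2$ and $f:\Omega\to\mathbb R^s$, its minimal energy is

$$P(f)=\inf_u\ \gamma\|\nabla u\|_0+\|u-f\|_2^2. \tag{1.1}$$

Here $\|\nabla u\|_0$ is the Euclidean length of the jump set of $u$ in $\Omega$. We let $u$ range over the *polygonal* functions, which have finitely many values and polygonal level sets. Admitting all partitions of finite perimeter gives the same infimum [2].

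In computations, $u$ is constant on the $n^2$ unit pixels. We give each edge $e$ of the lattice $\mathbb Z^2$, that is, each side of a pixel, a weight $\omega(e)>0$. Let $\|\nabla u\|_{0,\omega}$ be the total weight of the edges in $\Omega$ across which $u$ jumps. The discrete minimal energy is

$$P_\omega(f)=\min_{u\text{ constant on pixels}}\ \gamma\|\nabla u\|_{0,\omega}+\|u-f\|_2^2. \tag{1.2}$$

For $\omega\equiv1$, Storath and Weinmann [17] split (1.2) into univariate problems along rows and columns, using two variables and one Lagrange multiplier. These weights measure length in the Manhattan metric. To come closer to (1.1), they enlarge the neighborhood. Diagonals lead to four variables and six multipliers, and knight moves to eight variables and 28 multipliers.

Univariate Potts problems become no harder when the jump penalty varies from site to site. So we ask: *how close to (1.1) can the splitting with only two variables come?*

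### 1.1. State-of-the-art discretizations.

Translation invariant weights for larger neighborhoods were designed in [6, 1, 17]. Each fixed neighborhood measures length in a polygonal norm, so its error persists under refinement of the grid. Ruf [16] obtains isotropic Mumford–Shah limits by replacing the pixel grid with a random lattice.

Braides and Kreutz [3] study which surface tensions can be designed with position-dependent weights. The work closest to ours is that of Chambolle and Kreutz [7]. They prove that periodic weights have a polygonal limit norm, and they optimize weights of small period numerically in order to reduce the anisotropy.

A related line of research concerns shortest paths. Burago and Ivanov [4] approximate Euclidean distances with bounded additive error by a weighted graph made of two interlaced lattices. For the square grid, Cai et al. [5] achieve the error $O(|p-q|^{8/9})$. For the Potts problem one also needs to know where the shortest paths run, since the data term sees their position. We are not aware of an earlier convergence rate of (1.2) to (1.1).

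### 1.2. Our contribution.

We normalize the range of $f$ to have diameter at most one. Let $\varepsilon_n(\omega,\gamma)$ be the least $\varepsilon\ge0$ such that

$$(1+\varepsilon)^{-1}P(f)\le P_\omega(f)\le(1+\varepsilon)P(f) \tag{1.3}$$

for all such $n\times n$ pixel images with any number of channels. Put $\varepsilon(\omega,\gamma)=\sup_n\varepsilon_n(\omega,\gamma)$.

Fix $B\ge6$ and consider weights with values in $[1/B,B]$. For $\gamma\ge\gamma_0(B)$ and every power of two $T\ge4$, we show that

$$\inf_{\omega}\varepsilon(\omega,\gamma)\asymp\frac{\sqrt{\log\gamma}}{\gamma},\qquad \inf_{\omega\ T\text{-periodic}}\varepsilon(\omega,\gamma)\asymp\frac1{T^2}+\frac{\sqrt{\log\gamma}}{\gamma}. \tag{1.4}$$

Here $T$-periodic means invariant under $T\mathbb Z^2$, and the implied constants are absolute. A problem on the unit square with penalty $\gamma_*$ and mesh size $h$ corresponds to $\gamma=\gamma_*/h$. The first rate then reads $h\sqrt{\log(1/h)}$.

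The logarithm has a geometric cause. Shortest lattice paths which have separated cannot meet again, once ties are broken. In an accurate discretization, this forces a typical path to oscillate across logarithmically many scales, which is too costly for a Euclidean boundary to follow.

We use several earlier ideas. Weights which are constant along layers, their dual description, and estimates of the type of Lemma 1(b) come from [4]. Our weights superpose two such layered systems on one grid. Digital segments defined by an ordering of the diagonals are studied in [8], and their connection with discrepancy appears in [9]. The order $\sqrt{\log}$ is that of the discrepancy theorems of Roth, Davenport, and Halász [15, 10, 12].

### 1.3. Organization of the paper.

Section 2 introduces the weights and describes their shortest paths. The upper bounds in (1.4) are proved in section 3. The lower bounds are the subject of section 4 and Appendix A. The letters $c,C$ denote positive absolute constants which may change from line to line, and a subscript $B$ indicates dependence on $B$.

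## 2. Periodic weights for the four-connected neighborhood.

Throughout sections 2 and 3, $T=2^r$ with $r\ge2$.

### 2.1. The weights and the splitting.

Put

$$g(x)=\sqrt{x^2+(T-x)^2},\qquad \theta_i=\tfrac12\big(g(i+1)-g(i)\big),\quad 0\le i<T.$$

On $[0,T]$ we have $g''=T^2/g^3\in[1/T,3/T]$ and $|g'''|\le C/T^2$. Moreover, $g'(T)=1$ and $g'(3T/4)=2/\sqrt{10}$. It follows that

$$\theta_{T-1-i}=-\theta_i,\qquad \frac1{2T}\le\theta_{i+1}-\theta_i\le\frac2T,\qquad |\theta_i|\le\frac12-\frac1{4T}, \tag{2.1}$$

and that $|\theta_i|<1/3$ for $T/4\le i<3T/4$.

We arrange these numbers in the seeding order of a knockout tournament, a reflected version of the van der Corput order:

$$\pi_1(0)=0,\qquad \pi_{2M}(2k)=\pi_M(k),\qquad \pi_{2M}(2k+1)=2M-1-\pi_M(k).$$

For example, $\pi_8=(0,7,3,4,1,6,2,5)$. Let $\rho$ be $\pi_T$ with the entries at positions $4j+1$ and $4j+2$ exchanged for every $j$, and let $\rho'=T-1-\pi_T$. We extend both $T$-periodically and set $a_k=\theta_{\rho(k)}$ and $a'_m=\theta_{\rho'(m)}$.

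Every lattice edge joins two levels $k,k+1$ of $x_1+x_2$ and two levels $m,m+1$ of $x_1-x_2$. We define

$$\omega_T(e)=\begin{cases}1+a_k+a'_m&\text{if $e$ is horizontal},\\ 1-a_k-a'_m&\text{if $e$ is vertical}.\end{cases} \tag{2.2}$$

These weights are $T$-periodic and lie in $[1/6,2]$. Indeed, if $k$ is odd, then $|a_k|<1/3$. If $k$ is even, then a horizontal edge has $m$ even and $a'_m>0$, while a vertical edge has $m$ odd and $a'_m<0$.

The two-variable algorithm of [17] applies to (2.2) with the same worst-case cost per iteration. In the recursion [17, (4.3)], one multiplies the jump penalty by the weight at the jump location. The convergence proof in [17] uses only that the jump terms are nonnegative and bounded, so it carries over as well.

### 2.2. Equidistribution of the order.

For $0\le i<T$, define $R_i$ and $S_i$ on $\mathbb Z$ by

$$R_i(0)=0,\qquad R_i(k+1)-R_i(k)=[\rho(k)<i],\qquad S_i(k)=R_i(k)-ki/T,$$

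where $[\cdot]$ is the Iverson bracket. The function $S_i$ is $T$-periodic, and $|S_i-S_{i'}|\le|i-i'|$.

**Lemma 1.** *The following holds for $\rho$, and likewise for $\rho'$.*

(a) *For every $i$, we have $\sum_{k,k'=0}^{T-1}|S_i(k)-S_i(k')|\le T^2\sqrt{2r}$.*

(b) *Let $\mu_i=T^{-1}\sum_j|\theta_j-\theta_i|$. For every interval $I$ of integers, $\big|\sum_{k\in I}(|a_k-\theta_i|-\mu_i)\big|\le C$.*

*Proof.* Induction on the recursion gives two properties of $\pi_T$ for $1\le j\le r$. First, the dyadic interval of length $2^{-j}T$ containing $\pi_T(k)$ depends only on $k$ modulo $2^j$, and it does so bijectively. Second, the image of a dyadic block of $2^j$ indices meets each dyadic interval of length $2^{1-j}T$ in two points symmetric about its midpoint. For $j\ge2$, both properties pass to $\rho$ and $\rho'$.

The first property yields $|S_i(k+2^j)-S_i(k)|\le2$, which is trivial for $j\le1$. Let $k$ be uniformly distributed in $\{0,\dots,T-1\}$. Changing one of its $r$ independent binary digits changes $S_i(k)$ by at most two. Revealing the digits one at a time therefore gives a martingale with increments bounded by one. So $S_i(k)$ has variance at most $r$, which implies (a).

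For (b), consider the sequence $j\mapsto|\theta_j-\theta_i|$. Its second differences are $O(T^{-2})$, except for one of size $O(T^{-1})$ at $j=i$. Their absolute sum is thus at most $C/T$. On an interval of length $w$, the sequence differs from an affine one by at most $w$ times the absolute sum of its second differences there. A symmetric pair of points reproduces the mean of an affine sequence. By the second property, a dyadic block of $2^j\ge4$ indices hence contributes at most $C2^{-j}$ in modulus to the sum in (b). Full periods contribute zero. Finally, $I$ is a disjoint union of full periods, at most two dyadic blocks of each length $4,8,\dots,T/2$, and at most six further indices. ∎

### 2.3. Shortest paths.

Write $\omega(\Gamma)$ for the weight of a lattice path under (2.2), and $d(p,q)$ for the least weight of a path from $p$ to $q$. We use the potentials

$$F(x)=\sum_{k=0}^{x_1+x_2-1}a_k,\qquad G(x)=\sum_{m=0}^{x_1-x_2-1}a'_m,$$

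with the usual sign convention for reversed sums. Dyadic blocks of four terms sum to zero, so $|F|,|G|\le1$.

A step from level $k$ to level $k+1$ of $x_1+x_2$ *conforms to $i$* if it goes right and $\rho(k)\le i$, or if it goes up and $\rho(k)\ge i$. Steps to the left or down never conform. A path of conforming steps is a *staircase of index $i$*. If it starts at level $k$ and has at most $2T$ steps, its position after $t$ steps is

$$\Gamma(t)=\Gamma(0)+\tfrac tT(i,T-i)+\big(S_i(k+t)-S_i(k)\big)(1,-1)+O(1). \tag{2.3}$$

The reflection $x_2\mapsto-x_2$ preserves the form of (2.2) and exchanges $a$ with $a'$. Together with the reversal of paths, it defines staircases in the other three quadrants and transfers the next lemma to them.

**Lemma 2.** *Let $p,q\in\mathbb Z^2$ be such that $q-p$ has nonnegative coordinates.*

(a) *Some staircase joins $p$ to $q$, and it has weight $d(p,q)$. If $i$ is its index, then a path from $p$ to $q$ with $\nu$ steps not conforming to $i$ has weight at least $d(p,q)+\nu/T$.*

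(b) *If $|q-p|_1=T$, then $d(p,q)=|q-p|+G(q)-G(p)$.*

(c) *We have $\big|d(p,q)-|q-p|\big|\le C(1+|q-p|/T)$.*

*Proof.* To obtain a staircase, take the $q_1-p_1$ right steps at the levels with the smallest values of $\rho$. For any $i$, let

$$\psi_i(x)=\theta_i(x_1-x_2)+G(x)+\sum_{k=0}^{x_1+x_2-1}\big(1-|a_k-\theta_i|\big).$$

The weight of a step minus the increment of $\psi_i$ equals

$$\begin{aligned}&2(a_k-\theta_i)_+&&\text{(right)},&&2\big(1+a'_m+\min(a_k,\theta_i)\big)&&\text{(left)},\\ &2(\theta_i-a_k)_+&&\text{(up)},&&2\big(1-a'_m-\max(a_k,\theta_i)\big)&&\text{(down)}.\end{aligned}$$

This is zero for conforming steps and, by (2.1), at least $1/T$ for all others. We obtain (a) and the formula $d(p,q)=\max_i(\psi_i(q)-\psi_i(p))$.

If $q-p=(j,T-j)$, each value of $\rho$ occurs once along the staircase. Its weight minus $G(q)-G(p)$ is therefore

$$T+\sum_{i<j}\theta_i-\sum_{i\ge j}\theta_i=T+2\sum_{i<j}\theta_i=g(j).$$

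This is (b).

By Lemma 1(b), $d(p,q)=\phi_T(q-p)+O(1)$, where

$$\phi_T(v)=\max_i\big\{\theta_i(v_1-v_2)+(1-\mu_i)(v_1+v_2)\big\}.$$

For $|q-p|_1=T$, the error term is exactly $G(q)-G(p)$. So $\phi_T$ agrees with the Euclidean norm at the points $(j,T-j)$. It is homogeneous and $C$-Lipschitz, whence $|\phi_T(v)-|v||\le C|v|/T$ in the first quadrant. This gives (c). ∎

The proof also identifies the limit norm. Its unit ball is the polygon inscribed in the unit circle with vertices in the directions of the integer vectors with $|v|_1=T$. The ratio of its longest to its shortest unit vector, which is the anisotropy of [6, 17], equals $1/\cos(\frac12\arctan\frac2T)$; see Table 1.

**Table 1.** *Size of the splitting and anisotropy.*

| Discretization | Variables | Multipliers | Anisotropy |
|---|---|---|---|
| Unit weights | 2 | 1 | 1.41 |
| Diagonals [17] | 4 | 6 | 1.08 |
| Knight moves [17] | 8 | 28 | 1.03 |
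| $\omega_4$ | 2 | 1 | 1.03 |
| $\omega_8$ | 2 | 1 | 1.008 |
| $\omega_{16}$ | 2 | 1 | 1.002 |

Along slowly turning polygons, the errors in Lemma 2(b) largely cancel.

**Lemma 3.** *Let $p_0,\dots,p_M\in\mathbb Z^2$ and $v_j=p_{j+1}-p_j$. If $|v_j|_1=T$ and $|v_{j+1}-v_j|\le A$ for all $j$, where $A\ge1$, then*

$$\Big|\sum_j\big(d(p_j,p_{j+1})-|v_j|\big)\Big|\le C(1+AM/T).$$

*Proof.* In the first and third quadrants, the $j$th summand is the increment of $G$ and of $-G$, respectively, and the increment of $F$ vanishes. In the fourth and second quadrants, the same holds with $F$ and $G$ exchanged. So on each closed coordinate half-plane, the summand is the increment of one fixed function $\pm F\pm G$.

Every $v_j$ has a coordinate of modulus at least $T/2$. Hence the sequence splits into at most $1+2AM/T$ runs, each contained in one half-plane. The sum over a run telescopes and has modulus at most four. ∎

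## 3. Accuracy for the Potts problem.

**Theorem 4.** *Let $T\ge4$ be a power of two and let $\gamma\ge1024\,T^2$. For all $n$ and $s$, and every measurable $f$ whose range has diameter at most one, (1.3) holds for $\omega=\omega_T$ with*

$$\varepsilon=C\Big(\frac1{T^2}+\frac{\sqrt{\log T}}{\gamma}\Big).$$

The proof converts a solution of either problem into a competitor for the other, one boundary arc at a time.

### 3.1. Moving the boundaries of a partition.

Let $K$ be the closed convex hull of the range of $f$. Projecting the values of $u$ onto $K$ increases neither term of the energy, so we consider only $K$-valued functions. Changing such a function on a set changes the data term by at most the area of that set.

The jump set of a polygonal function is a plane graph. Its *junctions* are its points of degree at least three and its points on $\partial\Omega$. We add one junction on every closed curve which has none, at a lattice point in the discrete case. The junctions divide the jump set into *arcs*.

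For two curves $\sigma,\sigma'$, form a closed curve from $\sigma'$, the reverse of $\sigma$, and the segments joining corresponding endpoints. Let $\mathcal A(\sigma,\sigma')$ be the area of the set where its winding number is nonzero. Under a common parametrization, this set is covered by the segments $[\sigma(t),\sigma'(t)]$. For speeds at most one, we therefore have

$$\mathcal A(\sigma,\sigma')\le\int|\sigma(t)-\sigma'(t)|\,dt. \tag{3.1}$$

We write $\langle x\rangle$ for the coordinatewise rounding of $x$ to $\mathbb Z^2$.

**Lemma 5.** *Let $u$ be polygonal and $K$-valued, with arcs $\sigma_j$.*

(a) *Let $\sigma_j'$ be polygonal curves. Suppose that either all of them have the endpoints of the corresponding $\sigma_j$, or all have the rounded endpoints. Then some $K$-valued function jumps only on $\bigcup_j\sigma_j'$ and differs from $u$ on an area of at most $\sum_j\mathcal A(\sigma_j,\sigma_j')$.*

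(b) *In (1.1), and in (1.2) with $\omega=\omega_T$, a competitor $u$ can be modified without increasing its energy so that it has at most $C\|\nabla u\|_0/\gamma$ arcs.*

*Proof.* (a) Let $c_j$ be the value of $u$ to the left of $\sigma_j$ minus the value to its right. Let $w_j$ be the winding number described above. In $u+\sum_jc_jw_j$, the original jumps along the $\sigma_j$ cancel. The contributions of the connecting segment at an interior junction cancel as well, because the jumps around the junction sum to zero. At a boundary junction, the connecting segment lies in $\partial\Omega$. It remains to project onto $K$.

(b) We follow the counting argument of [13]. Call the components of the complement of the jump set *regions*. As long as a region can take the value of a neighbor without increasing the energy, we make this change. The process stops since the number of regions decreases.

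Afterward, the common boundary of a region $O$ and any neighbor has length at most $6|O|/\gamma$. Thus the perimeter of $O$ in $\Omega$ satisfies $\operatorname{Per}(O)\le6\deg(O)|O|/\gamma$, where $\deg(O)$ counts the neighbors. Suppose that there are $M\ge2$ regions, since otherwise there is no arc. All but at most one satisfy the relative isoperimetric inequality $|O|\le C\operatorname{Per}(O)^2$, and hence $\operatorname{Per}(O)\ge c\gamma/\deg(O)$. By planarity, the degrees sum to at most $6M$. The Cauchy–Schwarz inequality now gives $\|\nabla u\|_0\ge c\gamma M$. By Euler's formula, applied to the jump set together with $\partial\Omega$, there are at most $3M$ arcs. ∎

If the $\sigma'_j$ in (a) are lattice paths, the new function is constant on pixels. The curves $\sigma_j'$ are allowed to cross each other and to leave $\Omega$.

### 3.2. From lattice paths to polygons.

**Lemma 6.** *Let $\gamma>40T^2$, and let $\Gamma$ be an arc with $N$ steps of a $K$-valued minimizer of (1.2) with $\omega=\omega_T$. There is a polygonal curve $\sigma$ with the same endpoints such that*

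$$\operatorname{length}(\sigma)\le\omega(\Gamma)+C(1+N/T^2),\qquad \mathcal A(\Gamma,\sigma)\le C(T^2+N\sqrt r).$$

*Proof.* We first show that every subpath $\Gamma'$ with at most $2T$ steps is a staircase. By symmetry, let it run from $p$ to $q$ with $q-p$ in the first quadrant. Let $\Gamma''$ be a staircase from $p$ to $q$, of index $i$. Suppose that $\nu\ge1$ steps of $\Gamma'$ do not conform to $i$.

Interpolate $R_i$ linearly and put $\eta(x)=x_1-R_i(x_1+x_2)$. Any step changes $\eta$ by at most one. A conforming step changes it only at a level with $\rho(k)=i$. The conforming steps of $\Gamma'$ form at most $\nu+1$ runs, so this occurs at most $\nu+3$ times. Both paths therefore lie in

$$\{x:\ |x_1+x_2-p_1-p_2|\le2T,\ |\eta(x)-\eta(p)|\le2\nu+3\}.$$

The map $x\mapsto(x_1+x_2,\eta(x))$ is an area-preserving homeomorphism of the plane and takes this set to a rectangle. Hence $\mathcal A(\Gamma',\Gamma'')\le4T(4\nu+6)\le40T\nu$. Minimality and Lemmas 2(a) and 5(a) give $\gamma\nu/T\le40T\nu$, a contradiction.

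If $N\le2T$, we take for $\sigma$ the chord and use Lemma 2(c). Otherwise we form the moving average

$$\bar\Gamma(t)=\frac1T\sum_{l=0}^{T-1}\Gamma(t+l),\qquad 0\le t\le N-T+1,$$

and let $\sigma$ join $\Gamma(0),\bar\Gamma(0),\dots,\bar\Gamma(N-T+1),\Gamma(N)$.

For $0\le l<T$, consider the inscribed polygon with vertices $\Gamma(0),\Gamma(l),\Gamma(l+T),\dots,\Gamma(N)$. Two consecutive inner sides belong to one staircase, so they differ by at most two as vectors. By Lemma 3, and by Lemma 2(c) for the two outer sides, this polygon has length at most $\omega(\Gamma)+C(1+N/T^2)$. Since

$$\bar\Gamma(t+1)-\bar\Gamma(t)=\tfrac1T\big(\Gamma(t+T)-\Gamma(t)\big),$$

the length of $\sigma$ is at most the mean length of these $T$ polygons. This proves the first estimate.

Now let $t$ run through at most $T$ consecutive values. The points entering $\bar\Gamma(t)$ lie on one staircase. By (2.3),

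$$|\Gamma(t+T/2)-\bar\Gamma(t)|\le C+\sqrt2\,|S_i(k+t)-\bar S_i|$$

for fixed $i$ and $k$, where $\bar S_i$ is the mean of $S_i$. By Lemma 1(a), these distances sum to at most $CT\sqrt r$. We sum over the groups and apply (3.1). The two remaining end pieces have diameter $O(T)$ and contribute $O(T^2)$. ∎

### 3.3. From polygons to lattice paths.

**Lemma 7.** *Let $\sigma:[0,L]\to\mathbb R^2$ be polygonal with unit speed. Suppose that every subarc of length $l\le8T$ has a chord of length at least $l-1$ and stays within $1/4$ of its affine interpolant. Then there is a lattice path $\Gamma$ from $\langle\sigma(0)\rangle$ to $\langle\sigma(L)\rangle$ such that*

$$\omega(\Gamma)\le L+C(1+L/T^2),\qquad \mathcal A(\sigma,\Gamma)\le C(T^2+L\sqrt r).$$

*Proof.* We begin with an auxiliary path. Translate $\sigma$ so that it starts at $\langle\sigma(0)\rangle$, and record for each coordinate the integer it has visited last. With simultaneous changes ordered arbitrarily, this traces a lattice path $\Gamma_*$ with $N\le2L$ steps. Let $\tau_t$ be the time at which $\Gamma_*(t)$ is reached. From then until the next step, both coordinates of the translated curve are within one of $\Gamma_*(t)$. The homotopy between $\sigma$ and $\Gamma_*$ thus stays within distance $C$ of $\sigma$, and $\mathcal A(\sigma,\Gamma_*)\le C(1+L)$.

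Opposite steps in one coordinate are more than $4T$ apart in time. To see this, let the coordinate step from $j$ to $j+1$ at time $\tau'$ and back at time $\tau''\le\tau'+4T$. Let $\tau^\circ<\tau'$ be the time of its last previous visit to $j$. Its affine interpolant on $[\max(\tau^\circ,2\tau'-\tau''),\tau'']$ is at most $j+1/2$ at $\tau'$, contrary to the hypothesis. The other case is symmetric.

By the hypothesis on chords, $2T$ consecutive steps take less time than $4T$. They therefore form a monotone path within distance $C$ of a line. Such a path is within $C$ of its affine interpolant with respect to the step number. Indeed, in the first quadrant the difference is a multiple of $(1,-1)$, and this vector makes an angle of at least $45^\circ$ with the chord. Consequently, $v(t)=\Gamma_*(t+T)-\Gamma_*(t)$ satisfies

$$|v(t)|_1=T,\qquad |v(t)-v(t')|\le C\quad\text{for }|t-t'|\le T. \tag{3.2}$$

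If $N\le2T$, a single staircase proves the lemma, by Lemma 2(c). Otherwise, fix a phase $0\le l<T$ and put $p_j=\Gamma_*(l+jT)$ for $j=0,\dots,M$, with $M$ maximal. Let $\Gamma_l$ join $\langle\sigma(0)\rangle,p_0,\dots,p_M,\langle\sigma(L)\rangle$ by staircases.

To bound its weight, write $p_j=z_j+\delta_j$ with $z_j=\sigma(\tau_{l+jT})$ and $|\delta_j|\le C$. Let $\xi_j$ be the unit vector along $p_{j+1}-p_j$. By (3.2), $|\xi_{j+1}-\xi_j|\le C/T$. Summation by parts gives

$$\sum_j|p_{j+1}-p_j|=\sum_j\xi_j\cdot(z_{j+1}-z_j)+\sum_j\xi_j\cdot(\delta_{j+1}-\delta_j)\le\sum_j|z_{j+1}-z_j|+C\Big(1+\frac MT\Big).$$

With Lemmas 3 and 2(c), we get $\omega(\Gamma_l)\le L+C(1+L/T^2)$ for every phase.

It remains to choose the phase. Let $A_t$ be the area $\mathcal A$ between the part of $\Gamma_*$ from $t$ to $t+T$ and the staircase with the same endpoints. By (2.3) and (3.1),

$$A_t\le C\sum_{j=0}^{T-1}\big(1+|S_{i_t}(k_t+j)-S_{i_t}(k_t)|\big),$$

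where $i_t$ is the index and $k_t$ the initial level. Within a group of at most $T$ consecutive values of $t$, the quadrant can be taken to be fixed, the $k_t$ are distinct modulo $T$, and $i_t$ varies by at most $C$. By Lemma 1(a) and $|S_i-S_{i'}|\le|i-i'|$, the $A_t$ of the group sum to at most $CT^2\sqrt r$. Thus $\sum_tA_t\le CNT\sqrt r$, and some phase has $\sum_jA_{l+jT}\le CN\sqrt r$. The end pieces contribute $O(T^2)$. ∎

### 3.4. Proof of Theorem 4.

Take a $K$-valued minimizer of (1.2) as in Lemma 5(b), and let $L$ be the length of its jump set. Then $\gamma L\le6P_\omega(f)$, and there are at most $CL/\gamma$ arcs. We replace them using Lemmas 6 and 5(a). The resulting competitor for (1.1) has an energy which exceeds $P_\omega(f)$ by at most

$$C(\gamma+T^2)\frac L\gamma+C\frac{\gamma L}{T^2}+CL\sqrt r\le C\gamma L\Big(\frac1{T^2}+\frac{\sqrt r}\gamma\Big). \tag{3.3}$$

This proves the first inequality in (1.3).

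For the second, let $0<\delta\le1/(128T)$. Take a polygonal function as in Lemma 5(b) with energy at most $P(f)+\gamma\delta$. Consider a subarc from $p$ to $q$ of length $l\le8T$, and let $b$ be its largest deviation from its affine interpolant. Its point $z$ at relative arc length $t$ satisfies

$$|z-(1-t)p-tq|^2=(1-t)|z-p|^2+t|z-q|^2-t(1-t)|q-p|^2\le\tfrac14\big(l^2-|q-p|^2\big).$$

Hence $b\le l/2$ and $b^2\le l(l-|q-p|)/2$. The area $\mathcal A$ between the subarc and its chord is at most $4bl$. Replacing the subarc by the chord shows that

$$l-|q-p|\le4bl/\gamma+\delta.$$

Together these give $b^2\le b/8+1/32$. So $b\le1/4$ and $l-|q-p|\le1$, and Lemma 7 applies to every arc. Lemma 5(a) yields a competitor for (1.2) whose additional energy is again bounded by (3.3), now with $\gamma L\le P(f)+\gamma\delta$. We let $\delta\to0$. ∎

## 4. Optimality of the rates.

We now consider arbitrary weights of bounded contrast. They need not be periodic, and they may depend on $\gamma$ and $n$.

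**Theorem 8.** *Let $\omega$ take values in $[1/B,B]$, let $\gamma\ge\gamma_0(B)$, and let $100\gamma\le n\le200\gamma$. If (1.3) holds for all binary $n\times n$ pixel images, then*

$$\varepsilon\ge c\,\frac{\sqrt{\log\gamma}}\gamma.$$

We postpone the proof to Appendix A.

**Theorem 9.** *Let $\omega$ take values in $[1/B,B]$ and be $T$-periodic for an integer $T\ge1$. Then $\varepsilon(\omega,\gamma)\ge cT^{-2}$ for $\gamma\ge\gamma_0(B)$.*

These are the lower bounds in (1.4). For the upper bounds, we apply Theorem 4 with the largest power of two not exceeding $\sqrt\gamma/32$ or $\min(T,\sqrt\gamma/32)$, respectively.

### 4.1. Binary data.

We write $\operatorname{Per}$ and $\operatorname{Per}_\omega$ for the Euclidean and the weighted perimeter in $\Omega$. For data $1_U$ and a competitor $u$, the set $V=\{u>1/2\}$ satisfies

$$\operatorname{Per}(V)+\frac{|V\triangle U|}{4\gamma}\le\|\nabla u\|_0+\frac1\gamma\|u-1_U\|_2^2, \tag{4.1}$$

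and likewise with weights.

Let $U_x$ be the vertical section of $U$ at $x\in(0,n)$. We define its *height* $y_U(x)=|U_x|$ and its *defect* $\delta_U(x)=|U_x\triangle(0,y_U(x))|$. For a line $\lambda(x)=\alpha x+\beta$ with $0\le\alpha\le1/4$, we put

$$L_\alpha=n\sqrt{1+\alpha^2},\qquad \zeta_0=\frac\alpha{\sqrt{1+\alpha^2}},\qquad \zeta_*(x)=\min\Big(\zeta_0,\frac x{32\gamma},\frac{n-x}{32\gamma}\Big).$$

Then $\int_0^n(\zeta_*-\zeta_0)^2\le C\gamma\alpha^3$. Let $H_\lambda\subset\Omega$ be the set below the line, and let $H_\lambda^\square$ be the union of the pixels with center in $H_\lambda$. We have $|H_\lambda\triangle H^\square_\lambda|\le n$, and hence

$$P(1_{H^\square_\lambda})\le\gamma L_\alpha+n. \tag{4.2}$$

**Lemma 10.** *Let $n\ge100\gamma$. Let $U$ contain the bottom third of $\Omega$ and miss the top third. Let $\zeta$ be Lipschitz with $\zeta(0)=\zeta(n)=0$, $|\zeta|\le1/2$, and $|\zeta'|\le1/(16\gamma)$. Then every polygonal set $V$ satisfies*

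$$\operatorname{Per}(V)+\frac{|V\triangle U|}{8\gamma}\ge L_\alpha-\int_0^n(\zeta-\zeta_0)^2-\int_0^n\zeta'(y_U-\lambda)+\frac1n\int_0^n\delta_U.$$

*Proof.* Let $N(x)$ count the boundary points of $V_x$ in $(0,n)$, and put $a(x)=|V_x\triangle U_x|$. The outer normal $\nu$ of $V$ satisfies $1\ge\sqrt{1-\zeta^2}\,|\nu_2|-\zeta\nu_1$. Integrating over $\partial V\cap\Omega$ and using the divergence theorem, we get

$$\operatorname{Per}(V)\ge\int\sqrt{1-\zeta^2}\,N-\int\zeta'y_V.$$

Since $|y_V-y_U|\le a$, the left-hand side of the assertion is at least

$$\int\big(\sqrt{1-\zeta^2}+\alpha\zeta\big)-\int\zeta'(y_U-\lambda)+\int\Big(\sqrt{1-\zeta^2}\,(N-1)+\frac a{16\gamma}\Big).$$

By Taylor's formula, the first integrand is at least $\sqrt{1+\alpha^2}-(\zeta-\zeta_0)^2$.

We claim that the last integrand is at least $\delta_U/n$. For $N\ge2$, this follows from $\delta_U\le n/3$. If $N=0$, or if $N=1$ and $V_x$ is an upper interval, then $a\ge n/3$ and the integrand is at least one. In the remaining case, $V_x=(0,y_V)$ and $\delta_U\le2a$, which suffices as well. ∎

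### 4.2. Proof of Theorem 9.

Put $\varepsilon=\varepsilon(\omega,\gamma)$; we may assume $\varepsilon\le1$. In this proof we let $n\to\infty$, and $O$-terms may depend on everything except $n$.

Let $d$ be the distance defined by $\omega$. On the torus $\mathbb Z^2/T\mathbb Z^2$, a path decomposes into simple cycles and a remainder of bounded length. Conversely, repeated cycles can be joined at bounded cost. Hence $d(p,q)=\phi(q-p)+O(1)$ for a norm $\phi$ whose unit ball is the convex hull of the displacements of the simple cycles, each divided by its weight; cf. [4, 7]. A simple cycle has at most $T^2$ edges, so its displacement is $T(i,j)$ with $|i|+|j|\le T$. No such vector has a slope in $(0,1/T)$. Thus $\alpha\mapsto\phi(1,\alpha)$ is affine on $[0,1/T]$.

We claim that, for rational $0\le\alpha\le1/4$,

$$(1+\varepsilon)^{-1}\sqrt{1+\alpha^2}\le\phi(1,\alpha)\le(1+\varepsilon)\big(\sqrt{1+\alpha^2}+1/\gamma\big). \tag{4.3}$$

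Let $\lambda$ have slope $\alpha$ and pass through the center of $\Omega$.

For the first inequality, take $v\in T\mathbb Z^2$ of slope $\alpha$ with $v_1>0$. Repeat a shortest path from $0$ to $v$ periodically, and shift it by a period to within bounded distance of $\lambda$. Let $U$ consist of the pixels below this path, in the sense of crossing parity. Then $y_U-\lambda=O(1)$ and $\operatorname{Per}_\omega(U)\le n\,d(0,v)/v_1+O(1)$. Lemma 10 with $\zeta=\zeta_*$ and (4.1) give $P(1_U)\ge\gamma L_\alpha-O(1)$. We apply (1.3) and let first $n$ and then $v_1$ tend to infinity.

For the second, (1.3), (4.1), and (4.2) provide a pixel set $V$ with

$$\operatorname{Per}_\omega(V)\le(1+\varepsilon)(L_\alpha+n/\gamma),\qquad |V\triangle H_\lambda^\square|=O(n).$$

Among the $\lceil\sqrt n\rceil$ concentric rings of pixels following the outermost one, some ring contains only $O(\sqrt n)$ pixels of $V\triangle H^\square_\lambda$. Replacing $V$ by $H_\lambda^\square$ outside this ring adds $O(\sqrt n)$ to the perimeter. The boundary of the new set contains a path joining the two ends of the boundary of $H^\square_\lambda$. This path has weight at least $n\phi(1,\alpha)-O(1)$, and (4.3) follows.

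We apply (4.3) to the slopes $0,\alpha,2\alpha$ with $\alpha=1/(8T)$. Since $\phi(1,\cdot)$ is affine there,

$$\tfrac12\big(1+\sqrt{1+4\alpha^2}\big)\le(1+\varepsilon)^2\big(\sqrt{1+\alpha^2}+1/\gamma\big).$$

So $T^{-2}\le C(\varepsilon+1/\gamma)$. By Theorem 8, $1/\gamma\le\varepsilon$ for $\gamma\ge\gamma_0(B)$. ∎

## 5. Conclusion.

Rows and columns suffice to approximate the Euclidean Potts model. With period four, the two-variable splitting already has the anisotropy of the knight move system. With a period of order $\sqrt\gamma$, its worst-case error in the minimal energy has the best order possible for four-neighbor weights of bounded contrast.

Our estimates concern global minima and large $\gamma$. They do not assert that a splitting iteration finds a global minimizer. We do not know whether Theorem 8 holds for weights of unbounded contrast, nor what the optimal rate is for three-dimensional images.

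## Appendix A. Proof of Theorem 8.

Write $\varepsilon=D/\gamma$. We may assume $D\le\sqrt{\log\gamma}$. We may also increase $D$ to one if it is smaller, since the conclusion $D\ge c\sqrt{\log\gamma}$ excludes $D=1$ for large $\gamma$. Throughout, $\gamma$ is large in terms of $B$.

Let $\ell=2^J$ with $\sqrt\gamma/2<\ell\le\sqrt\gamma$. A *window* is an interval $(2j\ell,(2j+1)\ell)$ contained in $(n/3,2n/3)$. Let $Z$ be the union of the rectangles $I\times(n/3,2n/3)$ over all windows $I$. A line $\lambda$ is *admissible* if its slope lies in $[0,\gamma^{-1/3}]$ and $2n/5\le\lambda\le3n/5$ on $[0,n]$.

For an admissible line, we consider a partitioning problem with the data missing on $Z$:

$$\Phi_\lambda(U)=\operatorname{Per}_\omega(U)+\frac1{4\gamma}|(U\triangle H_\lambda)\setminus Z|.$$

This functional is submodular on pixel sets, so it has a smallest minimizer $U_\lambda$. We show that these minimizers stay close to their lines and do not meet again within a window after separating. We then count them.

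*Step 1: We have $|U_\lambda\triangle H_\lambda|\le CDn$.*

Write $U=U_\lambda$ and $H=H_\lambda$. By (1.3), (4.1), and (4.2), $\Phi_\lambda(U)\le L_\alpha+CD$. We next apply (1.3) to the data $1_U$. By (4.1), some polygonal $V$ satisfies

$$\operatorname{Per}(V)+\frac{|V\triangle U|}{4\gamma}\le\operatorname{Per}_\omega(U)+CD.$$

With $\hat U=(U\cap Z)\cup(H\setminus Z)$, the two estimates give

$$\operatorname{Per}(V)+\frac{|V\triangle\hat U|}{8\gamma}+\frac{|U\triangle\hat U|}{8\gamma}\le L_\alpha+CD. \tag{A.1}$$

The function $\hat e=y_{\hat U}-\lambda$ vanishes outside the windows. Let $w$ start at zero at the left end of each window, have derivative $-\operatorname{sign}(\hat e)/(32\gamma)$ in the window, and return linearly to zero over the next interval of length $\ell$. Let $w=0$ elsewhere. Then $|w|\le\ell/\gamma$.

For $\zeta=\zeta_*+w$, we obtain $\int(\zeta-\zeta_0)^2\le C\gamma\alpha^3+Cn\ell^2/\gamma^2\le C$. Also, $\zeta_*'$ vanishes on the windows. Lemma 10 for $\hat U$ and (A.1) yield

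$$\frac1{32\gamma}\int|\hat e|+\frac1n\int\delta_{\hat U}+\frac{|U\triangle\hat U|}{8\gamma}\le CD.$$

The claim follows because $|\hat U\triangle H|\le\int(|\hat e|+\delta_{\hat U})$.

*Step 2: In most columns, all errors are close to the line.*

For an integer $W\ge1$, call a column of pixels *clean* if $U_\lambda$ and $H_\lambda^\square$ agree on all its pixels whose centers have vertical distance more than $3W$ from the line. We claim that, for a suitable $W=\lceil C_BD\rceil$, at most $n/200$ columns are not clean.

We use the standard density argument. Fix a pixel $p$. Let $Q_j$ be the set of pixels of $\Omega$ within maximum-norm distance $j$ of $p$ on which $1_{U_\lambda}$ has the same value as on $p$, and put $v_j=|Q_j|$. Let $j\le W$. Each row and each column meeting $Q_j$ contains a boundary edge of $Q_j$ in $\Omega$, so there are at least $2\sqrt{v_j}$ such edges. At most $v_{j+1}-v_j$ of them are not boundary edges of $U_\lambda$. Flipping the values on $Q_j$ does not decrease $\Phi_\lambda$. Therefore

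$$2\sqrt{v_j}\le(1+B^2)(v_{j+1}-v_j)+\frac{Bv_j}{4\gamma}.$$

The last term is at most $\sqrt{v_j}$ for large $\gamma$. Induction gives $v_W\ge c_BW^2$.

A column which is not clean thus contains the center of a square of side $2W+1$ in which $U_\lambda\triangle H_\lambda$ has area at least $c_BW^2$. Choose a maximal family of such columns at mutual distance at least $2W+1$. The corresponding squares are disjoint. By Step 1, at most $CDn/(c_BW)$ columns are not clean, which proves the claim.

*Step 3: Separated minimizers stay separated.*

Let $x$ be a noninteger point of a window $I$. Let $\lambda,\lambda'$ be admissible with $\lambda\le\lambda'$ on $[x,n]$, and suppose that $U_\lambda$ and $U_{\lambda'}$ agree on the column containing $x$. We claim that $z=y_{U_{\lambda'}}-y_{U_\lambda}$ is nonnegative to the right of $x$. Moreover, once it is positive, it remains at least one up to the right end of $I$.

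Let $A,A'$ be the parts of the two sets to the right of that column. They are the smallest minimizers of the restricted functionals $\Phi,\Phi'$, which have the same values prescribed on the column. With $Y=(H_{\lambda'}\setminus H_\lambda)\setminus Z$, we have

$$\Phi'(E)-\Phi(E)=\text{const}-\frac{|E\cap Y|}{2\gamma}.$$

By submodularity,

$$\Phi(A\cap A')-\Phi(A)\le\Phi(A')-\Phi(A\cup A')\le\Phi'(A')-\Phi'(A\cup A')\le0.$$

Hence $A\subset A'$.

Let $E$ be a four-connected component of $A'\setminus A$. The two minimizers agree on all pixels outside $E$ which are adjacent to it. If $|E\cap Y|=0$, then

$$\Phi(A\cup E)-\Phi(A)=\Phi'(A')-\Phi'(A'\setminus E)<0,$$

because $A'$ is the smallest minimizer. This contradicts the minimality of $A$. So $E$ meets $Y$ in positive area. Since $Y$ has no points above $I$, the component $E$ extends beyond the right end of $I$. It meets every column on the way, and the claim follows.

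*Step 4: Selection of a pencil of lines.*

Fix a smooth $\varphi\ge0$ supported in $(1,2)$ with integral one, and put

$$m_jy(x)=\int y(x+2^jt)\varphi(t)\,dt,\qquad \Delta_j=m_{j+2}-3m_{j+1}+2m_j.$$

The $\Delta_j$ annihilate affine functions. They are convolutions with the $L^1$-normalized dyadic dilates of one smooth, compactly supported kernel of mean zero. For such operators, the weak-type Littlewood–Paley inequality [11, Theorem 6.1.2] states that

$$\Big|\Big\{x:\sum_{j\in\mathbb Z}|\Delta_je(x)|^2>t^2\Big\}\Big|\le\frac Ct\|e\|_1\qquad\text{for }e\in L^1(\mathbb R),\ t>0. \tag{A.2}$$

We apply it to $e_\lambda=(y_{U_\lambda}-\lambda)1_{(0,n)}$. By Step 1, $\|e_\lambda\|_1\le CDn$.

Let $X$ consist of the points in the left halves of the windows whose fractional part lies in $(0,1/2)$. Then $|X|\ge n/30$. Call $x\in X$ *good* for $\lambda$ if its column is clean and

$$\int_x^{x+\ell}|e_\lambda|\le C_1D\ell,\qquad \sum_j|\Delta_je_\lambda(x)|^2\le C_1D^2. \tag{A.3}$$

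By Step 2, Markov's inequality, and (A.2), there is an absolute constant $C_1$ such that at least half of $X$ is good for each admissible line.

We use the slopes $i\gamma^{-5/12}$ for $1\le i\le M=\lfloor\gamma^{1/12}\rfloor$, and intercepts in $[0.45n,0.55n]$. These lines are admissible. For each slope, the points $(x,\lambda(x))$ with $x$ good for $\lambda$ fill at least one third of $X\times[0.45n,0.6n]$. Hence some point $(x,\beta)$ lies on at least $M/3$ lines of distinct slopes for which $x$ is good.

The column of $x$ is clean for all these lines, so their minimizers have at most $2^{9W}$ different restrictions to it. We obtain a family $\mathcal L$ of lines through $(x,\beta)$ whose minimizers agree on this column, with

$$|\mathcal L|\ge2^{-9W}M/3. \tag{A.4}$$

*Step 5: Counting.*

Take distinct $\lambda,\lambda'\in\mathcal L$, where $\lambda'$ has the larger slope, and define $z$ as in Step 3. By (A.3),

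$$\int_x^{x+\ell/8}z\ge\gamma^{-5/12}\ell^2/128-2C_1D\ell>0.$$

By Step 3, there is a $b\in(1/2,\ell/8]$ such that $z=0$ on $(x,x+b)$ and $z\ge1$ on $(x+b,x+\ell/2)$. Choose $j$ with $2^{j+2}\le b<2^{j+3}$. At the point $x$, we then have $m_jz=m_{j+1}z=0$ and $m_{j+3}z\ge1$. Consequently,

$$3\Delta_jz(x)+\Delta_{j+1}z(x)=m_{j+3}z(x)\ge1.$$

Both $j$ and $j+1$ lie in $\{-3,\dots,J-4\}$, and $z$ differs from $e_{\lambda'}-e_\lambda$ by an affine function on $(0,n)$. Therefore any two of the vectors

$$\big(\Delta_je_\lambda(x)\big)_{j=-3}^{J-4},\qquad\lambda\in\mathcal L,$$

differ by at least $1/4$ in some coordinate.

We multiply these vectors by eight and round to the nearest integers. This gives distinct points $k\in\mathbb Z^J$, and they satisfy $|k|^2\le256C_1D^2$ by (A.3). It follows that

$$|\mathcal L|\le e^{1024C_1D^2}\Big(\sum_{k\in\mathbb Z}e^{-4k^2}\Big)^J\le e^{CD^2}\gamma^{1/24},$$

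since the sum is less than $e^{0.04}$ and $J\le\log\gamma$. On the other hand, $W\le C_B\sqrt{\log\gamma}$, so (A.4) gives $|\mathcal L|\ge\gamma^{1/16}$ for $\gamma\ge\gamma_0(B)$. Hence $D^2\ge c\log\gamma$. ∎

## REFERENCES

[1] Y. Boykov and V. Kolmogorov, *Computing geodesics and minimal surfaces via graph cuts*, in Proceedings of the IEEE International Conference on Computer Vision, 2003, pp. 26–33.

[2] A. Braides, S. Conti, and A. Garroni, *Density of polyhedral partitions*, Calc. Var. Partial Differential Equations, 56 (2017), 28.

[3] A. Braides and L. Kreutz, *Optimal design of mixtures of ferromagnetic interactions*, arXiv:1610.06455, 2016.

[4] D. Burago and S. Ivanov, *Uniform approximation of metrics by graphs*, Proc. Amer. Math. Soc., 143 (2015), pp. 1241–1256.

[5] Z. Cai, K. Chen, S. Du, A. Filtser, S. Pettie, and D. Skora, *The squishy grid problem*, arXiv:2507.23105, 2025.

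[6] A. Chambolle, *Finite-differences discretizations of the Mumford-Shah functional*, ESAIM Math. Model. Numer. Anal., 33 (1999), pp. 261–288.

[7] A. Chambolle and L. Kreutz, *Crystallinity of the homogenized energy density of periodic lattice systems*, arXiv:2106.08111, 2021.

[8] T. Christ, D. Pálvölgyi, and M. Stojaković, *Consistent digital line segments*, Discrete Comput. Geom., 47 (2012), pp. 691–710.

[9] J. Chun, M. Korman, M. Nöllenburg, and T. Tokuyama, *Consistent digital rays*, Discrete Comput. Geom., 42 (2009), pp. 359–378.

[10] H. Davenport, *Note on irregularities of distribution*, Mathematika, 3 (1956), pp. 131–135.

[11] L. Grafakos, *Classical Fourier Analysis*, 3rd ed., Springer, New York, 2014.

[12] G. Halász, *On Roth's method in the theory of irregularities of point distributions*, in Recent Progress in Analytic Number Theory, Vol. 2, Academic Press, London, 1981, pp. 79–94.

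[13] G. Koepfler, C. Lopez, and J.-M. Morel, *A multiscale algorithm for image segmentation by variational method*, SIAM J. Numer. Anal., 31 (1994), pp. 282–299.

[14] D. Mumford and J. Shah, *Optimal approximations by piecewise smooth functions and associated variational problems*, Comm. Pure Appl. Math., 42 (1989), pp. 577–685.

[15] K. F. Roth, *On irregularities of distribution*, Mathematika, 1 (1954), pp. 73–79.

[16] M. Ruf, *Discrete stochastic approximations of the Mumford-Shah functional*, arXiv:1710.05571, 2017.

[17] M. Storath and A. Weinmann, *Fast partitioning of vector-valued images*, SIAM J. Imaging Sci., 7 (2014), pp. 1826–1852.
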